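# A Short Proof of Optimal Posted Prices for Cloud Resources with Bounded Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit posted pricing for a single, non-recycled cloud resource, where users have small demands, unit values in a known range, and a total demand of at most $1+\beta$ times the supply. For every $\beta$, Zhang, Li and Wu found a pricing function whose worst-case competitive ratio in social welfare is the smallest among deterministic prices that depend only on utilization. We give a short, self-contained proof of their theorem, with one argument for all $\beta>0$. We lay the users on a line in order of arrival. One curve on this line bounds the prices in any run from above, and the same curve supplies the valuations of a hard input for any competing pricing function. Competitors need not be monotone or continuous, and the errors due to positive demand sizes are explicit.

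## 1 Introduction

A cloud provider with finite capacity must admit or turn away each job without knowing which jobs will follow. Under *posted pricing*, it announces a unit price that depends on the current utilization, and each user decides whether to pay. Low prices may use up the resource on jobs of little value, while high prices may leave it idle.

Zhang, Li and Wu [1] resolved this trade-off for one resource that is never released, assuming small individual demands, bounded unit values, and a total demand of at most $1+\beta$ times the supply. Their main result gives, for every $\beta$, the deterministic utilization-based pricing function with the smallest worst-case competitive ratio [1, Theorems 3.6–3.11]. After an initial flat segment, this function is exponential, a power function, or one followed by the other, depending on $\beta$.

This work gives a simpler proof of that result, in three steps.

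First, we write the three nonconstant pricing functions as one function $P$, which satisfies one integral identity. The ranges of $\beta$ are separated only at the end, to evaluate an integral.

Second, we bound the offline optimum on every input directly, using the fact that utilization never exceeds the demand seen so far. We do not have to determine which input is worst.

Third, we test any competing function on one sequence of users whose values are read from $P$. We need no structural facts about the competitor, and we never integrate it.

Sec. 2 discusses earlier work. Sec. 3 contains the model and the complete proof, and Sec. 4 concludes.

## 2 Related Work

The closest work is that of Zhang et al. [1], to whom the theorem and the pricing functions are due. So are the differential equation used below and the principle of keeping the ratio constant across final utilization levels. Our quantity $B$ is their worst-case offline value in another form. They treat the ranges of $\beta$ in turn and obtain upper bounds by describing worst-case inputs. They prove optimality by contradiction: a competitor must begin with a flat segment, and the integrals of the two pricing functions are then compared up to their first crossing. We know of no other proof for $0<\beta<1$.

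With unlimited total demand, the model is the online knapsack problem with small items. For unit values in $[1,\gamma]$, Zhou, Chakrabarty and Lukose [2] obtain the ratio $1+\log\gamma$, with a matching lower bound that covers even randomized algorithms. Tan et al. [3] and Sun et al. [4] recover this ratio within primal-dual frameworks, and Tan et al. [5] study unit demands with convex costs. These results do not exploit a bound on total demand.

We borrow two ideas. Splitting welfare into revenue and user utility is standard for posted prices; see, e.g., Feldman, Gravin and Lucier [6]. Presenting the optimal thresholds in turn, and repeating the one at which the algorithm stalls, is the deterministic $k$-search adversary of Lorenz, Panagiotou and Steger [7]. Our contribution is to carry out both on the axis of cumulative demand, where the bound $1+\beta$ only fixes the position of a window of length one. No cited result is used in the proof.

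## 3 Pricing a Single Resource: All Scarcity Levels

### 3.1 The Resource Allocation Problem

The supply is $1$. Users $i=1,\dots,n$ arrive in order, and user $i$ has demand $d_i>0$ and value $v_i$. A *pricing function* is any map $Q:[0,1]\to\mathbb R\cup\{+\infty\}$, used as follows.

> **Algorithm 1 (posted pricing).** Start at utilization $\rho=0$. When user $i$ arrives, serve it if $v_i\ge d_iQ(\rho)$ and $\rho+d_i\le1$. In that case, charge $d_iQ(\rho)$ and increase $\rho$ by $d_i$.

Let $V_{ol}$ be the total value of the served users. Let $V_{opt}$ be the largest total value of a set of users whose demands sum to at most $1$. The assumptions are those of [1].

**Assumption 1.** Unit values satisfy $0<\underline p\le v_i/d_i\le\overline p$. We rescale values and prices so that $\underline p=1$ and $\overline p=\gamma\ge1$.

**Assumption 2.** Demands are small: $d_i\le\delta$, where $\delta\in(0,1]$ will tend to $0$.

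**Assumption 3.** Total demand satisfies $\sum_i d_i\le1+\beta$, for a known *scarcity level* $\beta\in(-1,\infty]$.

**Definition 3.1.** Let $c_\delta(Q)$ be the supremum of $V_{opt}/V_{ol}$ over nonempty inputs satisfying Assumptions 1–3, where the ratio is infinite if $V_{ol}=0$. The *worst-case competitive ratio* of $Q$ is $c(Q)=\lim_{\delta\downarrow0}c_\delta(Q)$. A pricing function is *optimal* if it minimizes $c$.

The limit exists because $c_\delta$ is monotone in $\delta$. It makes precise the condition $d_i\ll1$ of [1].

### 3.2 Pricing Function Design

Until Theorem 3.5, we fix $\gamma>1$ and $0<\beta<\infty$.

#### 3.2.1 One Pricing Function for All Scarcity Levels

For $\rho\in[0,1]$, put $w(\rho)=\min\{1,\,1+\beta-\rho\}$. The function
$$F(a)=a\int_{1/a}^1\frac{ds}{w(s)}\qquad(a\ge1)$$
increases continuously and strictly from $0$ to $\infty$. Let $\alpha>1$ be the solution of $F(\alpha)=\log\gamma$, and define
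$$
P(\rho)=\begin{cases}
1,&0\le\rho\le1/\alpha,\\[2pt]
\exp\left(\alpha\displaystyle\int_{1/\alpha}^{\rho}\frac{ds}{w(s)}\right),&1/\alpha\le\rho\le1.
\end{cases}\tag{1}
$$
Then $P$ is nondecreasing, $P(1)=\gamma$, and $wP'=\alpha P$ on $(1/\alpha,1)$. In particular, $P$ is Lipschitz with constant $L=\alpha\gamma/\min\{1,\beta\}$.

The analysis uses the price curve frozen at level $\rho\in[0,1]$,
$$f_\rho(s)=P(\min\{s,\rho\}),\qquad 0\le s\le1+\beta,$$
which is also nondecreasing and $L$-Lipschitz. We compare two areas under this curve:
$$A(\rho)=\int_0^\rho P(s)\,ds,\qquad B(\rho)=\int_\beta^{1+\beta}f_\rho(s)\,ds.$$
Intuitively, $A$ is what the provider collects, and $B$ is the worth of the last unit of demand.

**Lemma 3.2.** *For all $\rho\in[0,1]$, we have $B(\rho)=\max\{1,\alpha A(\rho)\}$.*

*Proof.* For $\rho\le1/\alpha$, we have $B(\rho)=1\ge\alpha\rho=\alpha A(\rho)$, with equality at $\rho=1/\alpha$. In general, $B(\rho)=P(\rho)$ if $\rho\le\beta$, and $B(\rho)=\int_\beta^\rho P+(1+\beta-\rho)P(\rho)$ if $\rho\ge\beta$. On $(1/\alpha,1)$, both expressions give $B'=wP'=\alpha P=\alpha A'$. Hence $B=\alpha A\ge1$ on $[1/\alpha,1]$. ∎

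#### 3.2.2 Competitive Ratio and Optimality

We first use $f_\rho$ as an upper bound on prices.

**Lemma 3.3.** *If $\delta\le1-1/\alpha$, then $c_\delta(P)\le\alpha\bigl(1+(\alpha+1)L\delta\bigr)$.*

*Proof.* Let $\rho_i$ be the utilization when user $i$ arrives, and let $\rho^*$ be the final utilization. If $\rho^*<1/\alpha$, every user faces price $1$ and fits, so $V_{ol}=V_{opt}$. We may therefore assume $\rho^*\ge1/\alpha$, and so $V_{ol}\ge1/\alpha$.

Let $u_i=v_i-d_iP(\rho_i)\ge0$ if user $i$ is served, and $u_i=0$ otherwise. Then $V_{ol}=U+R$, where $U=\sum_i u_i$ and $R$ is the revenue. The intervals $[\rho_i,\rho_i+d_i)$ of the served users tile $[0,\rho^*)$, so
$$A(\rho^*)\le R+L\delta.\tag{2}$$

Every user satisfies
$$v_i\le u_i+d_i\bigl(P(\rho_i)+L\delta\bigr).\tag{3}$$
This is immediate if the user is served or finds the price too high. If the user does not fit, then $\rho_i>1-\delta$, so $P(\rho_i)+L\delta\ge P(1)=\gamma$.

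Now lay *all* users on $[0,1+\beta]$ in order of arrival. User $i$ occupies $[a_i,a_i+d_i)$, where $a_i=\sum_{j<i}d_j$. Since $\rho_i\le\min\{a_i,\rho^*\}$, we have $P(\rho_i)\le f_{\rho^*}$ throughout this interval. An optimal offline set $S$ occupies a set $E$ of length at most $1$. As $f_{\rho^*}$ is positive and nondecreasing, its integral over such a set is largest on the rightmost unit interval. Thus
$$\sum_{i\in S}d_iP(\rho_i)\le\int_E f_{\rho^*}\le B(\rho^*)=\alpha A(\rho^*),\tag{4}$$
by Lemma 3.2. Summing (3) over $S$, and applying (4) and (2), gives
$$V_{opt}\le U+\alpha(R+L\delta)+L\delta\le\alpha V_{ol}+(\alpha+1)L\delta.$$
Divide by $V_{ol}\ge1/\alpha$. ∎

We next use $f_\rho$ as a sequence of valuations.

**Lemma 3.4.** *For every pricing function $Q$ and every $\delta$, we have $c_\delta(Q)\ge\alpha(1-L\delta)$.*

*Proof.* Choose cut points $0=a_1<\dots<a_{n+1}=1+\beta$ that include $\beta$ and $1$ and have gaps at most $\delta$. Let $r$ be the first cut point $a<1$ with $Q(a)>P(a)$, and let $r=1$ if there is none. Give user $i$ the demand $d_i=a_{i+1}-a_i$ and the unit value $f_r(a_i)\in[1,\gamma]$. This input satisfies Assumptions 1–3.

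By induction, each user with $a_i<r$ arrives at utilization $a_i$ and is served, because $Q(a_i)\le P(a_i)=f_r(a_i)$ and $a_{i+1}\le r\le1$. Every later user has unit value $P(r)$ and arrives at utilization $r$. None of them is served, because either $Q(r)>P(r)$ or $r=1$. By monotonicity of $P$ and Lemma 3.2,
$$V_{ol}=\sum_{a_i<r}d_iP(a_i)\le A(r)\le B(r)/\alpha.$$
The users with $a_i\ge\beta$ have total demand exactly $1$. Since $B(r)\ge1$,
$$V_{opt}\ge\sum_{a_i\ge\beta}d_if_r(a_i)\ge B(r)-L\delta\ge(1-L\delta)B(r).$$
The two bounds prove the lemma. ∎

#### 3.2.3 Optimal Prices in Closed Form

Let $W$ denote the inverse of $z\mapsto ze^z$ on $[0,\infty)$. For $\gamma>1$, write $\ell=\log\gamma$ and $\beta_0=W(\ell)/\ell=e^{-W(\ell)}\in(0,1)$.

**Theorem 3.5 (Zhang, Li and Wu [1]).** *Consider Algorithm 1 under Assumptions 1–3, with optimality as in Definition 3.1. If $\beta\le0$ or $\gamma=1$, the constant price $1$ is optimal and has ratio $1$. Otherwise, the following function $P$ is optimal and has ratio $\alpha$. It equals $1$ on $[0,1/\alpha]$, and is given on $[1/\alpha,1]$ by the table.*

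| Scarcity level | Ratio $\alpha$ | Price $P(\rho)$ |
|---|---|---|
| $1\le\beta\le\infty$ | $1+\ell$ | $e^{\alpha\rho-1}$ |
| $\beta_0<\beta<1$ | $\dfrac{1+\ell}{\beta-\log\beta}$ | $e^{\alpha\rho-1}$ for $\rho\le\beta$, and $e^{\alpha\beta-1}(1+\beta-\rho)^{-\alpha}$ for $\rho\ge\beta$ |
| $0<\beta\le\beta_0$ | $\dfrac{\ell}{(1+\beta)\ell-W(\beta\gamma^{1+\beta}\ell)}$ | $\gamma\beta^{\alpha}(1+\beta-\rho)^{-\alpha}$ |

In [1] the price at $\rho=1$ is $+\infty$. This makes no difference, since no user fits at that level.

*Proof.* No ratio is below $1$. If $\beta\le0$, the constant price serves everyone. If $\gamma=1$, it either serves everyone or obtains $V_{ol}>1-\delta$, while $V_{opt}\le1$.

For $\gamma>1$ and $0<\beta<\infty$, let $\delta\to0$ in Lemmas 3.3 and 3.4. This gives $c(P)\le\alpha\le c(Q)$ for every $Q$, including $Q=P$. For $\beta\ge1$ we have $w\equiv1$, so $P$, $\alpha$ and $L$ do not depend on $\beta$. Every input has finite total demand, so both lemmas also hold for $\beta=\infty$.

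It remains to evaluate $F(\alpha)=\ell$ and (1). For $\beta\ge1$, the equation is $\alpha-1=\ell$, which gives the first row. For $\beta<1$, we have $F(1/\beta)=\beta^{-1}\log\beta^{-1}$. Hence
$$1/\alpha<\beta\iff\beta^{-1}\log\beta^{-1}<\ell\iff\beta>\beta_0.$$
If $\beta>\beta_0$, the equation is $\alpha\beta-1-\alpha\log\beta=\ell$, which gives the second ratio. If $\beta\le\beta_0$, it is $1+\beta-1/\alpha=\beta e^{\ell/\alpha}$. Setting $z=(1+\beta-1/\alpha)\ell$ turns this into $ze^z=\beta\gamma^{1+\beta}\ell$, which gives the third ratio. The prices follow from (1), since $1/w(s)$ equals $1$ for $s\le\beta$ and $1/(1+\beta-s)$ for $s\ge\beta$. ∎

### 3.3 Linear Operational Cost

Suppose, as in [1], that each allocated unit costs $\kappa\ge0$ to operate and that unit values lie in $[1+\kappa,\gamma+\kappa]$. Welfare is then the sum of the net values $v_i-\kappa d_i$ of the served users, and these net values satisfy Assumption 1. A user accepts the price $Q$ exactly when its net value covers the price $Q-\kappa$. Adding $\kappa$ to the prices of Theorem 3.5 therefore gives an optimal function with the same ratio.

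## 4 Concluding Remarks

For a single non-recycled resource with small demands and bounded unit values, the optimal pricing theorem of [1] follows from one identity between two areas under the frozen price curve. Reading the curve as a bound on prices gives the competitive ratio, and reading it as a list of valuations gives optimality. As in [1], optimality is among deterministic functions of utilization. We make no claim about mechanisms that randomize or keep track of rejected demand, and we do not revisit the extensions in [1] to several resource types and time slots.

## References

[1] Z. Zhang, Z. Li, and C. Wu. Optimal posted prices for online cloud resource allocation. *SIGMETRICS*, 2017. arXiv:1704.05511.

[2] Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.

[3] X. Tan, B. Sun, A. Leon-Garcia, Y. Wu, and D. H. K. Tsang. Mechanism design for online resource allocation: A unified approach. arXiv:2004.09640, 2020.

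[4] B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. arXiv:2010.00412, 2020.

[5] X. Tan, S. Yu, R. Boutaba, and A. Leon-Garcia. Threshold policies with tight guarantees for online selection with convex costs. arXiv:2310.06166, 2023.

[6] M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. *SODA*, 2015.

[7] J. Lorenz, K. Panagiotou, and A. Steger. Optimal algorithms for $k$-search with application in option pricing. *Algorithmica* 55(2):311–328, 2009.
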